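\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\EQ}{\BE_{\BQ}}
\newcommand{\clk}{\mathscr{C}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\Tfin}{\mathsf{T}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\xr}{x_{\mathsf{ref}}}
\newcommand{\aon}{\alpha_{\mathsf{on}}}
\newcommand{\aoff}{\alpha_{\mathsf{off}}}
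\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Fast clocks in a randomly perturbed converter]{Fast clocks in a randomly perturbed dc/dc converter: sticky limits and clock resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a first-order {\sc dc}/{\sc dc} buck converter whose input carries white noise of fixed intensity, and we let the clock period $h$ tend to zero on a fixed time interval. The current converges in law to a sticky Ornstein--Uhlenbeck process, but it does not converge in probability along any sequence of clocks. We find all joint limits of finitely many identical converters which share the noise and the initial state but have their own periodic clocks. Two such converters agree in the limit if and only if their clocks are offset by $o(h^2)$ and their periods differ by $o(h^3)$. Their dependence given the noise is described by an explicit coefficient. For clocks started together with a fixed ratio of periods, it equals $1/\max(p,q)$ if the ratio is $p/q$ in lowest terms; if the ratio is irrational, it vanishes and the limits are conditionally independent. Averaging over a growing number of evenly interleaved clocks restores convergence in probability at each time.
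\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}
A switching regulator holds a current near a prescribed level by alternating between two circuit configurations \cite{BV}, and a standard way to make it more accurate is to switch faster. When both configurations obey ordinary differential equations ({\sc ode}), the outcome is familiar. The ripple disappears, the state slides along the switching threshold, and the precise timing of the clock ceases to matter.

Pahlajani \cite{Pah} studied a first-order buck converter with a noisy input voltage. The current obeys a stochastic differential equation ({\sc sde}) in the {\sc on} state and an {\sc ode} in the {\sc off} state. It is switched {\sc off} by a threshold and {\sc on} by a periodic clock. The main result of \cite{Pah} is a law of large numbers for vanishing noise and a fixed clock. Later work on periodically sampled and periodically kicked systems \cite{DP,KP26} also lets the noise vanish.

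Here we keep the noise fixed, speed up the clock, and ask whether the converter still forgets the timing of its clock. In law it does. The limiting current solves
\begin{equation}\label{E:sticky}
dX_t=1_{\{X_t<\xr\}}\big[(\beta-\aon X_t)\,dt+\eps\,dW_t\big]-\aoff\,\xr\,1_{\{X_t=\xr\}}\,dt,\qquad X_t\le \xr,
\end{equation}
so it is an Ornstein--Uhlenbeck process with sticky reflection at the threshold $\xr$. Path by path, however, the clock is never forgotten. To measure this, we feed the same noise to several identical converters with the same initial state and different periodic clocks. Theorem \ref{T:main} gives a formula for every possible joint limit, conditionally on $W$. Theorem \ref{T:two} evaluates the formula for all pairs of clocks. If the periods are of order $h$, the limit depends on the offset between the clocks at scale $h^2$, on their detuning at scale $h^3$, and on the arithmetic of the ratio of their periods. For example, delaying a clock by any fixed fraction of its period produces a limiting current which, given the entire input, is independent of the original one.

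The Brownian analogue of \eqref{E:sticky} is well understood. Chitashvili \cite{Chi} proved that it has a unique weak solution and no strong solution; see also \cite{EP}. Warren computed the conditional law of the solution at a fixed time given the driving motion \cite{War97} (another proof is in \cite{HCA}), described couplings of two solutions \cite{War99}, and represented the missing randomness by Poisson marks on Brownian excursion trees \cite{War02}. For one converter at one time, our formula is the Ornstein--Uhlenbeck version of his, and we do not claim the existence of nontrivial couplings as new. Single sticky processes have been approximated by storage processes \cite{HL}, random walks \cite{Amir} and numerical schemes \cite{JH}. The closest precedent for our question is due to Bass \cite{Bass}. He drove two regularisations of a two-sided sticky equation by one Brownian motion in order to disprove pathwise uniqueness, and noted that such approximations converge weakly but not in probability.

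The contribution of this paper is to determine \emph{which} coupling a family of approximations selects. A converter has no randomness other than $W$, so it must extract Warren's marks from the fine structure of $W$, at places dictated by its clock. We compute how many marks different clocks have in common. To our knowledge, the resulting classification, with its sharp scales and its dependence on arithmetic, has no counterpart in the literature on converters or on sticky diffusions.

Section \ref{S:Problem} sets up the model and poses our questions. Section \ref{S:Main} states the results and derives them from five lemmas, which are proved in Section \ref{S:Proofs}.

\section{Problem Description}\label{S:Problem}
We use the model of \cite{Pah}, with a clock of arbitrary period and phase. Fix positive numbers $\aon,\aoff,\beta,\eps,\Tfin$ and levels $0<x_0<\xr<\beta/\aon$. No other condition on the parameters is needed; in particular, those of \cite{Pah} are allowed. Put
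\[
\alpha\triangleq\aon,\qquad v\triangleq\beta-\alpha\xr,\qquad c\triangleq\aoff\xr,\qquad \mu\triangleq 2c/\eps^2 .
\]
We write $|S|$ for the Lebesgue measure of $S\subset\BR$. Constants $C$ may change from line to line and may depend on the parameters and on the number of converters.

\subsection{Deterministic switching system}
A \emph{clock} is a set $\clk=\phi+h\BZ$ with period $h\in(0,1]$ and phase $\phi\in[0,h)$. Its positive elements are called \emph{pulses}. The converter starts {\sc on} at $x_0$ and follows $\dot x=\beta-\alpha x$ until it reaches $\xr$. It then turns {\sc off} and follows $\dot x=-\aoff x$ until the next pulse, when it turns {\sc on} again. Pulses have no effect in the {\sc on} state.

An {\sc off} interval lasts at most $h$. Hence, once the current has reached $\xr$, it stays in $[\xr-ch,\xr]$. Any two noiseless converters with fast clocks are therefore uniformly close.

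\subsection{Random perturbations}
Let $W$ be a standard Brownian motion. The noisy converter has the same switching rules. Its current $X$ is continuous, its switch position $Y\in\{0,1\}$ is right-continuous with $1$ meaning {\sc on}, and
\begin{equation}\label{E:model}
X_t=x_0+\int_0^t\big[Y_u(\beta-\alpha X_u)-(1-Y_u)\aoff X_u\big]\,du+\eps\int_0^tY_u\,dW_u .
\end{equation}
There is at most one switch between consecutive pulses, so concatenation defines $(X,Y)$ as an adapted functional of $W$. We have $X\le\xr$ always, and $X\ge\xr-ch$ in the {\sc off} state.

\subsection{Explicit formulas}\label{SS:formulas}
It is convenient to work with
\[
D_t\triangleq e^{\alpha t}(\xr-X_t),\qquad I_t\triangleq\int_0^te^{\alpha u}\,dW_u,\qquad M_t\triangleq-\eps I_t-v\int_0^te^{\alpha u}\,du .
\]
In the {\sc on} state, $dD_t=dM_t$. For $0\le s\le t\le\Tfin$ and $y\ge0$, let
\begin{equation}\label{E:R}
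L^{t,y}_s\triangleq\Big(M_t-y-\min_{[s,t]}M\Big)^+,\qquad R^{t,y}_s\triangleq y+M_s-M_t+L^{t,y}_s .
\end{equation}
Thus $R^{t,y}$ starts from $y$ at time $t$, follows $M$ \emph{backward} in time, and is reflected at zero. The measure
\[
\ell^{t,y}(ds)\triangleq e^{-\alpha s}\,|dL^{t,y}_s|
\]
on $[0,t]$ has no atoms and is carried by the zeros of $R^{t,y}$. By \eqref{E:R}, $R^{t,y}_s$ is nondecreasing in $y$, and for $u\le t$,
\begin{equation}\label{E:flow}
R^{t,y}=R^{u,z}\quad\text{and}\quad\ell^{t,y}=\ell^{u,z}\quad\text{on }[0,u],\qquad\text{where }z=R^{t,y}_u .
\end{equation}
In particular, two backward paths which meet stay together.

We shall observe $N$ converters at finitely many times. An \emph{observation list} is a family $(i_j,t_j,y_j)_{1\le j\le m}$ with $i_j\in\{1,\dots,N\}$, $t_j\in(0,\Tfin]$ and $y_j>0$. Write $R^j\triangleq R^{t_j,y_j}$. By \eqref{E:flow}, the measures belonging to two of these paths agree on their common zeros. So there is a unique measure $\ell$, carried by the union of the zero sets, which agrees with $\ell^{t_j,y_j}$ on the zero set of $R^j$ for each $j$. We also put
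\[
\sfA(s)\triangleq\{i_j:\ s\le t_j,\ R^j_s=0\}.
\]

\subsection{Sequences of fast clocks}
Fix $N$. For each $n$, take clocks $\clk_i=\phi_i+h_i\BZ$, $1\le i\le N$, such that $h\triangleq\max_ih_i\to0$ as $n\to\infty$. The dependence of the clocks on $n$ is not displayed. Let $(X^{i,n},Y^{i,n})$ be the converter with clock $\clk_i$. All converters start from $(x_0,1)$ and use the same $W$.

The relevant feature of the clocks is the size of a discrete Wiener sausage. To a pulse $s$ of $\clk_i$ we attach
\[
a^i_s\triangleq c\,h_i\,e^{\alpha s},\qquad S^i_s\triangleq[\eps I_s-a^i_s,\ \eps I_s+a^i_s].
\]
Let $\delta\triangleq\sqrt h$, and cut time into blocks $B_k\triangleq((k-1)\delta,k\delta]$, $k\ge1$. For nonempty $A\subset\{1,\dots,N\}$, define
\begin{equation}\label{E:theta}
\theta_n(A,t)\triangleq\Big(2c\int_{B_k}e^{\alpha u}\,du\Big)^{-1}\,\BE\,\Big|\bigcup_{i\in A}\ \bigcup_{s\in\clk_i\cap B_k}S^i_s\Big|\qquad\text{for }t\in B_k .
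\end{equation}
One may think of $\theta_n(A,t)$ as the effective number of distinct clocks in $A$ at time $t$.

\begin{assumption}\label{A:theta}
For each nonempty $A$ there is a Borel function $\theta(A,\cdot):[0,\Tfin]\to[0,N]$ such that $\int_0^t\theta_n(A,u)\,du\to\int_0^t\theta(A,u)\,du$ uniformly in $t\le\Tfin$.
\end{assumption}

Since $0\le\theta_n\le N+o(1)$, the Arzel\`a--Ascoli theorem shows that every sequence of clocks has a subsequence satisfying Assumption \ref{A:theta}. The assumption thus serves only to label the limit points. For two clocks, we shall compute $\theta$ in terms of the following notion.

\begin{definition}\label{D:res}
Let $p,q$ be coprime positive integers, let $\kappa,\gamma\in\BR$, and put $b\triangleq h_1/p$. The sequence $(\clk_1,\clk_2)$ is \emph{resonant of type $(p,q,\kappa,\gamma)$} if there are points $\phi_i'\in\clk_i$ with $\phi_i'=O(b)$ such that
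\[
\frac{\phi_2'-\phi_1'}{b^2}\to\kappa,\qquad\frac{h_2/q-b}{b^3}\to\gamma .
\]
It is \emph{nonresonant} if no subsequence is resonant.
\end{definition}

By definition, every sequence is nonresonant or has a resonant subsequence. Our questions are the following.
\begin{itemize}
\item Does the current have a limit as the clock speeds up, and is that limit determined by the input $W$?
\item How accurately must two clocks be matched for the currents to agree, and what is the joint limit otherwise?
\end{itemize}

\section{Main Result}\label{S:Main}
We regard $W$ and the currents as elements of $C[0,\Tfin]$, and the switch positions as elements of $L^1[0,\Tfin]$.

\begin{theorem}[Main Theorem]\label{T:main}
Under Assumption \ref{A:theta}, $(W,(X^{i,n},Y^{i,n})_{i\le N})$ converges in law to a limit $(W,(X^i,Y^i)_{i\le N})$ with the following properties.
\begin{enumerate}
\item[(a)] $W$ is a Brownian motion for the joint filtration, each $X^i$ solves \eqref{E:sticky} with $X^i_0=x_0$, and $Y^i=1_{\{X^i<\xr\}}$.
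\item[(b)] Let $D^i_t\triangleq e^{\alpha t}(\xr-X^i_t)$ and $D_0=\xr-x_0$. For every observation list,
\begin{multline}\label{E:main}
\BP\big(D^{i_j}_{t_j}\le y_j\text{ for all }j\,\big|\,W\big)\\
=1_{\{D_0\le\min_jR^j_0\}}\exp\Big(-\mu\int\theta(\sfA(s),s)\,\ell(ds)\Big).
\end{multline}
\end{enumerate}
One can always take $\theta(\{i\},\cdot)\equiv1$, and Assumption \ref{A:theta} is automatic if $N=1$.
\end{theorem}

Let $\xi$ be a standard normal variable, and define
\begin{equation}\label{E:rho}
\rho_{p,q}(\kappa)\triangleq\frac1{2pq}\,\BE\,\Big|[-p,p]\cap\Big([-q,q]+\frac\eps c\sqrt{|\kappa|}\,\xi\Big)\Big| .
\end{equation}
Note that $0<\rho_{p,q}(\kappa)\le\rho_{p,q}(0)=1/\max(p,q)$, and that $\rho_{1,1}(\kappa)<1$ for $\kappa\ne0$.

\begin{theorem}\label{T:two}
Let $N=2$.
\begin{enumerate}
\item[(a)] If the clocks are resonant of type $(p,q,\kappa,\gamma)$, then Assumption \ref{A:theta} holds with
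\[
\theta(\{1,2\},t)=2-\rho(t),\qquad\rho(t)=\rho_{p,q}(\kappa+\gamma t),
\]
and $X^1,X^2$ are not conditionally independent given $W$.
\item[(b)] If the clocks are nonresonant, then Assumption \ref{A:theta} holds with $\rho\equiv0$, that is, $\theta(\{1,2\},\cdot)\equiv2$. In this case $X^1,X^2$ are conditionally independent given $W$.
\item[(c)] For any sequence of clocks with periods tending to zero, $\sup_{t\le\Tfin}|X^{1,n}_t-X^{2,n}_t|\to0$ in probability if and only if
\begin{equation}\label{E:sharp}
\dist(\phi_1,\clk_2)=o(h_1^2)\qquad\text{and}\qquad h_2-h_1=o(h_1^3).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:inter}
Fix $t\in(0,\Tfin]$, and let $X^{\clk}$ be the current with clock $\clk$.
\begin{enumerate}
\item[(a)] $X^{\clk}_t$ does not converge in probability along any sequence of clocks with periods tending to zero.
\item[(b)] As $h\to0$ and $K\to\infty$ at arbitrary rates, $K^{-1}\sum_{i=0}^{K-1}X^{ih/K+h\BZ}_t$ converges in $L^2$ to
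\[
\mathsf m_t\triangleq\xr-e^{-\alpha t}\int_0^\infty\Big(1-1_{\{D_0\le R^{t,y}_0\}}\,e^{-\mu\ell^{t,y}([0,t])}\Big)\,dy .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
If both phases are zero and $h_1/h_2\le1$ is fixed, then $\rho$ is Thomae's function of this ratio: $1/q$ at $p/q$, and $0$ at irrationals. If the periods are equal and the offset is $\kappa h^2$, then
\[
\rho=\BE\Big(1-\frac{\eps}{2c}\sqrt{|\kappa|}\,|\xi|\Big)^+,
\]
which takes every value in $(0,1]$. Whenever $\rho$ is constant, \eqref{E:main} shows that $\min(X^1,X^2)$ has the law of a single limiting converter with $\aoff$ replaced by $(2-\rho)\aoff$. All these statements concern white noise with $\eps$ fixed; we make no claim about a simultaneous limit $\eps\to0$.
\end{remark}

The scales can be understood as follows. Near the threshold, the converter is {\sc off} for almost a full period, so a pulse releases it at distance about $ch$ from $\xr$. The noise typically brings it back in a time of order $h^2$. With probability of order $h$ it makes a macroscopic excursion instead, and there are about $1/h$ attempts per unit time. Success depends on the behaviour of $W$ in a window of length of order $h^2$ after the pulse. These windows have vanishing total length, so in the limit they act as fresh randomness. Two converters share it to the extent that their windows overlap. Keeping $1/h$ windows aligned requires periods which agree to order $h^3$.

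The proof has three parts. Proposition \ref{P:dual} translates a bound on $D_t$ into the event that a backward path avoids small traps placed at the pulses. Proposition \ref{P:traps} finds the limiting conditional probability of such events. Lemmas \ref{L:sausage} and \ref{L:res} compute $\theta$.

Let $\BQ$ be the Girsanov measure under which $W_t+vt/\eps$, $t\le\Tfin$, is a Brownian motion. It is equivalent to $\BP$, and $d\BP/d\BQ\in L^2(\BQ)$. Under $\BQ$, the process $M$ is a martingale with the law that $\eps I$ has under $\BP$. Let $\GG_u\triangleq\sigma(M_s-M_u:u\le s\le\Tfin)$. As $u$ decreases, these $\sigma$-fields form a Brownian filtration, and $\GG_0=\sigma(W_s:s\le\Tfin)$.

For a single clock of period $h$, write $a_s\triangleq che^{\alpha s}$ and define an auxiliary process $\bar D$ as follows. It starts from $D_0$. Between pulses, it follows the increments of $M$ and is absorbed at zero. At a pulse $s$, we set $\bar D_s\triangleq\max(\bar D_{s-},a_s)$.

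\begin{proposition}\label{P:dual}
As $h\to0$, $\sup_{t\le\Tfin}|D_t-\bar D_t|\to0$ in probability, whatever the phases. Moreover, for $t\in(0,\Tfin]$ and $y>0$,
\begin{equation}\label{E:dual}
\{\bar D_t\le y\}=\{D_0\le R^{t,y}_0\}\cap\{R^{t,y}_s\ge a_s\text{ for all }s\in\clk\cap(0,t]\}.
\end{equation}
\end{proposition}

The identity \eqref{E:dual} is a pathwise instance of the duality between absorption and reflection \cite{Sie}. The approximation rests on two lemmas, whose constants do not depend on the clock.

\begin{lemma}\label{L:apriori}
For $s,t\le\Tfin$ and $\eta>0$,
\[
\BE|X_t-X_s|^4\le C|t-s|^2,\qquad\EQ\int_0^{\Tfin}Y_u1_{\{D_u\le\eta\}}\,du\le C\eta .
\]
\end{lemma}

\begin{lemma}\label{L:compare}
For all sufficiently small $h$ and all $\lambda>0$,
\[
\BQ\Big(\sup_{t\le\Tfin}|\bar D_t-Y_tD_t|>\lambda\Big)\le Ch^{1/3}/\lambda .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:dual}]
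The first claim follows from Lemma \ref{L:compare}, since $0\le D-YD\le Ch$. For the second, the absorbed motion started from $a\ge0$ at time $s$ has position
\[
\Phi_{s,t}(a)=(a+M_t-M_s)\,1_{\{a>M_s-\min_{[s,t]}M\}}
\]
at time $t$. These maps form a flow. They are nondecreasing, so they commute with maxima. By induction over the pulses, $\bar D_t$ is the maximum of $\Phi_{0,t}(D_0)$ and the numbers $\Phi_{s,t}(a_s)$, $s\in\clk\cap(0,t]$. Finally, $\Phi_{s,t}(a)\le y$ if and only if
\[
a\le\max\Big(y+M_s-M_t,\ M_s-\min_{[s,t]}M\Big)=R^{t,y}_s .\qedhere
\]
\end{proof}

We turn to the traps. For $\GG_0$-measurable variables with values in $[0,1]$, write $J_n\wto J$ if $\EQ[GJ_n]\to\EQ[GJ]$ for every $G\in L^1(\GG_0,\BQ)$. It suffices to check this on a set of $G$ with dense linear span. Replacing $\BQ$ by $\BP$ gives the same notion.

\begin{proposition}\label{P:traps}
Suppose Assumption \ref{A:theta} holds, and fix an observation list. Let $J_n$ be the indicator of the event that $R^j_s\ge a^{i_j}_s$ for all $j$ and all $s\in\clk_{i_j}\cap(0,t_j]$. Then
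\[
J_n\wto\exp\Big(-\mu\int\theta(\sfA(s),s)\,\ell(ds)\Big).
\]
\end{proposition}

The essential case is that of one backward path exposed to several clocks.

\begin{lemma}\label{L:one}
Suppose Assumption \ref{A:theta} holds. Fix $0\le r<t\le\Tfin$, $y>0$ and a nonempty set $A$. Let $J_n(r,t,y,A)$ be the indicator of the event that $R^{t,y}_s\ge a^i_s$ for all $i\in A$ and $s\in\clk_i\cap(r,t]$. Then
\[
J_n(r,t,y,A)\wto J(r,t,y,A)\triangleq\exp\Big(-\mu\int_r^t\theta(A,s)\,\ell^{t,y}(ds)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:traps}]
Take a partition $0=r_0<\dots<r_d=\max_jt_j$ containing all the $t_j$. Call $j$ \emph{active} at step $l$ if $t_j\ge r_l$, and let $z_l$ be the least value of $R^j_{r_l}$ over active $j$. Then $z_l$ is $\GG_{r_l}$-measurable and almost surely positive. By \eqref{E:flow} and monotonicity, $R^{r_l,z_l}$ is the lowest active path on $(r_{l-1},r_l]$, and $\ell=\ell^{r_l,z_l}$ on that interval.

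We claim that for any $\GG_0$-measurable nonempty random sets $A_1,\dots,A_d$,
\begin{equation}\label{E:product}
\prod_{l=1}^dJ_n(r_{l-1},r_l,z_l,A_l)\wto\prod_{l=1}^dJ(r_{l-1},r_l,z_l,A_l).
\end{equation}
Splitting the test variable according to the finitely many values of $(A_l)$, we may take these sets to be deterministic. We prove convergence of the product over indices $\ge l$ by downward induction on $l$. That product is $\GG_{r_{l-1}}$-measurable. So it suffices to test against $G'G''$, where $G'$ is a bounded function of the increments of $M$ on $[r_{l-1},r_l]$ and $G''$ is bounded and $\GG_{r_l}$-measurable. Conditioning on $\GG_{r_l}$ replaces $G'J_n(r_{l-1},r_l,z_l,A_l)$ by $f_n(z_l)$, where
\[
f_n(z)\triangleq\EQ[G'J_n(r_{l-1},r_l,z,A_l)].
\]
By Lemma \ref{L:one}, $f_n$ converges boundedly and pointwise on $(0,\infty)$ to the function $f$ defined in the same way from $J$. We may therefore replace $f_n(z_l)$ by $f(z_l)$ and apply the induction hypothesis with test variable $f(z_l)G''$. This proves \eqref{E:product}.

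Now let $A_l^-$ consist of the $i_j$ for which $j$ is active and $R^j_{r_l}=z_l$. Let $A_l^+$ consist of these, together with the $i_j$ for which $j$ is active and $R^j$ has a zero in $[r_{l-1},r_l]$. An active path with no such zero is bounded away from zero there, so it avoids all traps in that interval once $n$ is large. Hence, almost surely, for all large $n$,
\begin{equation}\label{E:sandwich}
\prod_lJ_n(r_{l-1},r_l,z_l,A_l^+)\le J_n\le\prod_lJ_n(r_{l-1},r_l,z_l,A_l^-).
\end{equation}
For $\ell$-almost every $s\in(r_{l-1},r_l]$ we have $A_l^-\subset\sfA(s)\subset A_l^+$. If $A_l^-\ne A_l^+$, then two paths which differ at $r_l$ have merged by $r_{l-1}$, and this happens for at most $m^2$ values of $l$. By \eqref{E:product}, the two outer terms in \eqref{E:sandwich} therefore have limits whose exponents differ from the claimed one by at most $\mu Nm^2\max_l\ell((r_{l-1},r_l])$. Since $\ell$ has no atoms, this bound tends to zero with the mesh. Testing \eqref{E:sandwich} against bounded $G\ge0$, letting $n\to\infty$ and then refining the partition proves the proposition.
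\end{proof}

It remains to compute $\theta$. When $N=2$, call a pair of pulses $(s,s')\in\clk_1\times\clk_2$ \emph{near} if $|s-s'|<\min(h_1,h_2)/2$. Each pulse belongs to at most one near pair. Put
\[
\Sigma_n(t)\triangleq\frac1{2c}\sum_{(s,s')\text{ near},\ s\le t}e^{-\alpha s}\,\BE|S^1_s\cap S^2_{s'}| .
\]

\begin{lemma}\label{L:sausage}
For any $N$ and $i$, $\theta_n(\{i\},\cdot)\to1$ uniformly on $(0,\Tfin]$. For $N=2$, uniformly in $t\le\Tfin$,
\[
\int_0^t\theta_n(\{1,2\},u)\,du=2t-\Sigma_n(t)+o(1).
\]
\end{lemma}

\begin{lemma}\label{L:res}
For clocks which are resonant of type $(p,q,\kappa,\gamma)$, $\Sigma_n(t)\to\int_0^t\rho_{p,q}(\kappa+\gamma u)\,du$ uniformly in $t\le\Tfin$. For nonresonant clocks, $\Sigma_n(\Tfin)\to0$.
\end{lemma}

We can now prove the results.

\begin{proof}[Proof of Theorem \ref{T:main}]
The last sentence of the theorem follows from Lemma \ref{L:sausage}. By Lemma \ref{L:apriori} and Kolmogorov's criterion, $(W,(X^{i,n})_i)$ is tight. Consider any subsequential limit. Testing against bounded continuous functions of $W$, Propositions \ref{P:dual} and \ref{P:traps} give \eqref{E:main} whenever no $y_j$ is an atom of $D^{i_j}_{t_j}$.

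For a single observation $(i,t,y)$, the right side of \eqref{E:main} is
\[
F(t,y)\triangleq1_{\{D_0\le R^{t,y}_0\}}\,e^{-\mu\ell^{t,y}([0,t])}.
\]
The exponential factor is continuous in $y$, and the indicator can jump only at $y=D_0+M_t$. So $\BE F(t,y)$ is continuous in $y>0$, and $D^i_t$ has no positive atoms. Thus \eqref{E:main} holds for all observation lists. Since $D^i\ge0$, this determines the law of the limit, and the whole sequence converges.

The independence of future increments of $W$ from the joint past is preserved under weak limits, so $W$ is a Brownian motion for the joint filtration. Let
\[
\chi_\eta(x)\triangleq\min\big\{1,\big((\xr-x)/\eta-1\big)^+\big\}.
\]
If $ch<\eta$, then $Y^{i,n}$ and $\chi_\eta(X^{i,n})$ differ only when the converter is {\sc on} and within $2\eta$ of $\xr$. Lemma \ref{L:apriori} and the Cauchy--Schwarz inequality give
\begin{equation}\label{E:gate}
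\BE\int_0^{\Tfin}|Y^{i,n}_u-\chi_\eta(X^{i,n}_u)|\,du\le C\sqrt\eta .
\end{equation}
If continuous adapted integrands converge in law in $C[0,\Tfin]$ jointly with the driving Brownian motion, then their It\^o integrals converge jointly with them \cite[Theorem 2.2]{KP91}. We apply this to $\chi_\eta(X^{i,n})$ and then let $\eta\to0$, using \eqref{E:gate}, Doob's inequality and $\chi_\eta\uparrow1_{(-\infty,\xr)}$. It follows that $(Y^{i,n},\int Y^{i,n}dW)$ converges, jointly with the other coordinates, to $(Y^i,\int Y^idW)$, where $Y^i=1_{\{X^i<\xr\}}$. Passing to the limit in \eqref{E:model} yields \eqref{E:sticky}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:two}]
The values of $\theta$ come from Lemmas \ref{L:sausage} and \ref{L:res}. By \eqref{E:main},
\begin{equation}\label{E:pair}
\begin{aligned}
\BP(D^i_t\le y\mid W)&=F(t,y),\\
\BP(D^1_t\le y,\ D^2_t\le y\mid W)&=F(t,y)\exp\Big(-\mu\int_0^t(1-\rho)\,d\ell^{t,y}\Big).
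\end{aligned}
\end{equation}
On the event $\{\min_{[0,t]}M<\min(-D_0,M_t-y)\}$, which has positive probability, we have $0<F(t,y)<1$.

In the resonant case $\rho>0$, so on this event the second line of \eqref{E:pair} exceeds $F(t,y)^2$. This proves (a). In the nonresonant case $\theta(\sfA(s),s)=1_{\{1\in\sfA(s)\}}+1_{\{2\in\sfA(s)\}}$. The measure $1_{\{i\in\sfA(s)\}}\ell(ds)$ is the one associated with the observations of converter $i$ alone. Hence \eqref{E:main} factorises, which proves (b).

Condition \eqref{E:sharp} is equivalent to resonance of type $(1,1,0,0)$. In that case $\rho\equiv1$ and the two lines of \eqref{E:pair} coincide for all $t,y$. So $X^1=X^2$, and the difference of the currents tends to zero in probability. Conversely, suppose that the difference tends to zero. Every subsequence has a further subsequence which is resonant or nonresonant, and its limit satisfies $X^1=X^2$. Unless it is resonant of type $(1,1,0,0)$, we have $\rho<1$ at all but at most one time. The two lines of \eqref{E:pair} would then differ with positive probability, a contradiction. Thus \eqref{E:sharp} holds along a further subsequence of every subsequence, and hence along the whole sequence.
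\end{proof}

\begin{proof}[Proof of Corollary \ref{C:inter}]
Convergence in probability would make the limit $X^1_t$ in Theorem \ref{T:main} a function of $W$. This is impossible, because $0<F(t,y)<1$ with positive probability. This proves (a).

For (b), note that $\mathsf m_t=\BE[X^1_t\mid W]$. Along any nonresonant sequence, Theorem \ref{T:two}(b) gives
\begin{equation}\label{E:cov}
\BE\big[(X^{\clk_1}_t-\mathsf m_t)(X^{\clk_2}_t-\mathsf m_t)\big]\to0 .
\end{equation}
Here we use the $L^4$ bound of Lemma \ref{L:apriori}, and approximate $\mathsf m_t$ in $L^2$ by bounded continuous functions of $W$. Fix $\eta>0$. Every sequence of pairs of clocks with common period $h\to0$ and mutual distance at least $\eta h$ is nonresonant, so \eqref{E:cov} is uniform over such pairs. The other pairs make up a fraction at most $2\eta+1/K$ of the $K^2$ pairs in (b). Expanding the square, the upper limit of the mean square error is at most $C\eta$, with $C$ independent of $K$. Now let $\eta\to0$.
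\end{proof}

\section{Proofs of Lemmas}\label{S:Proofs}
In the first two proofs we use $\hat D\triangleq YD$, so that $Y=1_{\{\hat D>0\}}$. Between pulses, $\hat D$ follows $M$ and is absorbed at zero, just as $\bar D$ is. Almost surely, the converter never reaches $\xr$ exactly at a pulse. If a pulse $s$ ends an {\sc off} interval of length $o_s\le h$, then $\hat D$ jumps from zero to
\begin{equation}\label{E:kick}
\hat a_s\triangleq e^{\alpha s}\xr(1-e^{-\aoff o_s}),\qquad\text{where}\quad ce^{\alpha s}o_s-Ch^2\le\hat a_s\le a_s .
\end{equation}
There are no other jumps.

\begin{proof}[Proof of Lemma \ref{L:apriori}]
The drift in \eqref{E:model} is bounded by $C(1+|X|)$, and the diffusion coefficient by $\eps$. The first estimate follows from the Burkholder--Davis--Gundy and Gronwall inequalities.

The process $\hat D-D_0-\int Y\,dM$ is the sum of the jumps \eqref{E:kick}, which is at most $C$. Hence $\EQ\hat D_{\Tfin}\le C$. Let $f(0)=f'(0)=0$ and $f''=1_{[0,\eta]}$, so that $f$ is nondecreasing and $0\le f(x)\le\eta x$ for $x\ge0$. The jumps of $\hat D$ are positive, and $d\langle M\rangle_u\ge\eps^2du$. It\^o's formula therefore gives
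\[
\frac{\eps^2}2\,\EQ\int_0^{\Tfin}Y_u1_{\{D_u\le\eta\}}\,du\le\EQ f(\hat D_{\Tfin})\le C\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:compare}]
Since $\hat a_s\le a_s$ and the absorbed flow is monotone, $\hat D\le\bar D$. For a pulse $s>h$, let $w_s\triangleq\int_{s-h}^sY_u\,du$. We claim that the jump of $\bar D-\hat D$ at $s$ is at most
\[
e_s\triangleq C\big(w_s1_{\{\hat D_{s-}<a_s\}}+h^2\big).
\]
If $\hat D_{s-}\ge a_s$, neither process jumps. If $0<\hat D_{s-}<a_s$, then $w_s=h$ and the jump is at most $a_s$. If $\hat D_{s-}=0$, then $o_s=h-w_s$ and the jump is at most $a_s-\hat a_s$, so \eqref{E:kick} applies. This proves the claim. For the first pulse, we use the bound $e_s\triangleq Ch$.

Take $\eta=h^{1/3}$, with $h$ so small that $a_s\le\eta/2$ for $s\le\Tfin$. Suppose that $u\in[s-h,s)$, $Y_u=1$ and $\hat D_{s-}<a_s$. Then either $D_u\le\eta$ or $\min_{[u,s]}M-M_u\le-\eta/2$. By Doob's inequality, the latter event has $\BQ$-probability at most $Ch/\eta^2$. Integrating over $u$ and using Lemma \ref{L:apriori}, we get
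\[
\EQ\sum_{s\le\Tfin}e_s\le C(\eta+h/\eta^2+h)\le Ch^{1/3}.
\]
Finally,
\[
0\le\bar D_t-\hat D_t\le\int_0^t\big(1_{\{\bar D_u>0\}}-Y_u\big)\,dM_u+\sum_{s\le t}e_s .
\]
The right side is a nonnegative $\BQ$-submartingale with mean at most $Ch^{1/3}$. Doob's maximal inequality completes the proof.
\end{proof}

For Lemma \ref{L:one}, we record some facts about $R=R^{t,y}$. Under $\BQ$, and in reversed time, it is a deterministic time change of reflected Brownian motion. Given $\GG_u$ and $R_u=x$, the process $(R_s)_{s\le u}$ has the law of $(|x+M_s-M_u|)_{s\le u}$. For $s<u$, its transition density is
\[
\sfg_{s,u}(x,z)=\frac{e^{-(x-z)^2/2V}+e^{-(x+z)^2/2V}}{\sqrt{2\pi V}},\qquad V=\eps^2\int_s^ue^{2\alpha w}\,dw .
\]
Consequently,
\begin{equation}\label{E:heat}
\sfg_{s,u}\le\frac C{\sqrt{u-s}},\qquad|\partial_z\sfg_{s,u}|\le\frac C{u-s},\qquad\int_0^\infty x\,\sfg_{s,u}(x,z)\,dx\le z+C\sqrt{u-s}.
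\end{equation}
By \eqref{E:R}, the conditional mean of $L^{t,y}_s-L^{t,y}_u$ is $\BE|x+\sqrt V\xi|-x$, whose derivative in $V$ is $\sfg_{s,u}(x,0)/2$. So for bounded Borel $f$,
\begin{equation}\label{E:potential}
\EQ\Big[\mu\int_r^uf\,d\ell^{t,y}\,\Big|\,\GG_u\Big]=c\int_r^uf(s)\,e^{\alpha s}\,\sfg_{s,u}(R_u,0)\,ds .
\end{equation}
In particular, changing $\theta$ on a Lebesgue null set does not affect \eqref{E:main}.

The next proof adapts two classical ideas: convergence of additive functionals follows from uniform convergence of their potentials \cite{Dyn}, and Poisson limits follow from convergence of compensators \cite{Bro}.

\begin{proof}[Proof of Lemma \ref{L:one}]
Only pulses in $(r,t]$ of the clocks in $A$ are considered. Say that a pulse $s$ of $\clk_i$ is \emph{hit} if $R_s<a^i_s$, and put $\Lambda\triangleq\mu\int_r^t\theta(A,s)\,\ell^{t,y}(ds)$. Below, $k$ ranges over the indices with $B_k\subset(r,t]$.

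\smallskip\noindent\emph{Step 1: discarding some pulses.}
Discard the pulses outside these blocks, and also the last pulse of each clock in each block. The sum of $a^i_s$ over discarded pulses is at most $C(\delta+h/\delta)\le C\delta$. Since $\sfg_{s,t}(y,z)\le C/y$ for $z\le y/2$, the probability that a discarded pulse is hit tends to zero. Let $H_k$ be the event that a retained pulse in $B_k$ is hit. It suffices to prove that $J_n'\triangleq\prod_k(1-1_{H_k})\wto e^{-\Lambda}$.

\smallskip\noindent\emph{Step 2: one block.}
We have $\pi_k\triangleq\BQ(H_k\mid\GG_{k\delta})=\psi_k(R_{k\delta})$, where
\[
\psi_k(x)\triangleq\BQ\big(|x+M_s-M_{k\delta}|<a^i_s\text{ for some retained }(i,s)\text{ with }s\in B_k\big).
\]
This function is even. By Fubini's theorem, its integral over $\BR$ is the expected length of the union of the retained intervals $S^i_s$ in the block. Thus \eqref{E:theta} gives
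\begin{equation}\label{E:mass}
\int_0^\infty\psi_k(x)\,dx=c\int_{B_k}e^{\alpha s}\theta_n(A,s)\,ds+O(h)\le C\delta .
\end{equation}
Also $\psi_k(x)\le\sum\int_0^{a^i_s}\sfg_{s,k\delta}(x,z)\,dz$, where the sum is over the retained pulses in $B_k$. Those of $\clk_i$ lie at distances at least $h_i,2h_i,\dots$ from $k\delta$. Hence \eqref{E:heat} gives
\begin{equation}\label{E:psi}
\sup_x\psi_k(x)\le C\sqrt\delta,\qquad\int_0^\infty x\,\psi_k(x)\,dx\le C\delta^{3/2}.
\end{equation}

\smallskip\noindent\emph{Step 3: $\sum_k\pi_k\to\Lambda$ in probability.}
We first show that, uniformly over $u\in\delta\BZ\cap[r,t]$ and $x\ge0$,
\begin{equation}\label{E:unif}
\sum_{k\delta\le u}\EQ[\pi_k\mid R_u=x]=c\int_r^u\theta(A,s)\,e^{\alpha s}\,\sfg_{s,u}(x,0)\,ds+o(1).
\end{equation}
Fix $\eta>0$. The term with $k\delta=u$ is at most $C\sqrt\delta$. Each term with $0<u-k\delta<\eta$ is at most $C\delta/\sqrt{u-k\delta}$, so these add up to at most $C\sqrt\eta$. The part of the integral with $s>u-\eta$ is also at most $C\sqrt\eta$. By \eqref{E:heat} and \eqref{E:psi}, each remaining term equals
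\[
\int_0^\infty\sfg_{k\delta,u}(x,z)\psi_k(z)\,dz=\sfg_{k\delta,u}(x,0)\int_0^\infty\psi_k(z)\,dz+O(\delta^{3/2}/\eta).
\]
For $s\le u-\eta$, the function $s\mapsto\sfg_{s,u}(x,0)$ and its derivative are bounded uniformly in $x$ and $u$. By \eqref{E:mass}, the remaining terms therefore add up to
\[
c\int_r^{\max(r,u-\eta)}\theta_n(A,s)\,e^{\alpha s}\,\sfg_{s,u}(x,0)\,ds+o(1).
\]
Integration by parts and Assumption \ref{A:theta} let us replace $\theta_n$ by $\theta$, again uniformly. Letting $\eta\to0$ proves \eqref{E:unif}.

Put $\lambda_k\triangleq\mu\int_{B_k}\theta(A,s)\,\ell^{t,y}(ds)$ and $\Delta_k\triangleq\pi_k-\lambda_k$. Then $\Delta_k$ is $\GG_{(k-1)\delta}$-measurable. By \eqref{E:potential} and \eqref{E:unif}, we have $\EQ\sum_k(\pi_k+\lambda_k)\le C$, and there are numbers $\zeta_n\to0$ such that
\[
\Big|\EQ\Big[\sum_{l<k}\Delta_l\,\Big|\,\GG_{(k-1)\delta}\Big]\Big|\le\zeta_n\qquad\text{for all }k.
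\]
(The incomplete block at $r$ contributes $O(\sqrt\delta)$ to \eqref{E:potential}.) Expanding the square, we obtain
\[
\EQ\Big(\sum_k\Delta_k\Big)^2\le\EQ\sum_k(\pi_k^2+\lambda_k^2)+C\zeta_n\le C\sqrt\delta+\EQ\big[\Lambda\max_k\lambda_k\big]+C\zeta_n .
\]
This tends to zero, because $\ell^{t,y}$ has no atoms and $\Lambda\le C\sup|M|$ is square integrable. Since $\sum_k\lambda_k\to\Lambda$, the step is complete.

\smallskip\noindent\emph{Step 4: conclusion.}
Fix $K>0$, and take $n$ so large that all $\pi_k\le1/2$. Let $\iota_k$ be the indicator of $\{\sum_{l\ge k}\pi_l\le K\}\in\GG_{k\delta}$, and set
\[
\Pi_k\triangleq\prod_{l\ge k}\frac{1-\iota_l1_{H_l}}{1-\iota_l\pi_l}.
\]
Then $\Pi_k$ is $\GG_{(k-1)\delta}$-measurable and $\EQ[\Pi_k\mid\GG_{k\delta}]=\Pi_{k+1}$. As $k$ decreases, this martingale starts from $1$, stays below $e^{2K}$, and is nondecreasing until it possibly drops to zero. Its total variation is thus at most $2e^{2K}$. Let $\Pi$ be its final value.

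For bounded $\GG_0$-measurable $G$, the martingale $G_u\triangleq\EQ[G\mid\GG_u]$ has a continuous version, since the filtration is Brownian. Therefore
\begin{align*}
\big|\EQ[G\Pi]-\EQ G\big|&=\Big|\EQ\sum_k(G_{(k-1)\delta}-G_{k\delta})(\Pi_k-\Pi_{k+1})\Big|\\
&\le2e^{2K}\,\EQ\max_k|G_{(k-1)\delta}-G_{k\delta}|\to0 .
\end{align*}
By Step 3 and \eqref{E:psi}, $\prod_k(1-\pi_k)\to e^{-\Lambda}$ in probability. Hence $(e^{-\Lambda}\Pi-J_n')1_{\{\Lambda<K\}}\to0$ boundedly in probability. Taking $G=G'e^{-\Lambda}1_{\{\Lambda<K\}}$ with $G'$ bounded, we conclude that
\[
\EQ\big[G'J_n'1_{\{\Lambda<K\}}\big]\to\EQ\big[G'e^{-\Lambda}1_{\{\Lambda<K\}}\big].
\]
Letting $K\to\infty$ proves the lemma.
\end{proof}

The last two proofs use the following bound for pulses in a bounded time interval:
\begin{equation}\label{E:overlap}
\BE|S^i_s\cap S^{i'}_{s'}|\le C\min\Big(h_i,\ h_{i'},\ \frac{h_ih_{i'}}{\sqrt{|s-s'|}}\Big).
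\end{equation}
The first two bounds are clear. The third holds because $\int_{\BR}|S\cap(S'+z)|\,dz=|S||S'|$ and the density of $I_{s'}-I_s$ is at most $C/\sqrt{|s-s'|}$.

\begin{proof}[Proof of Lemma \ref{L:sausage}]
The intervals $S^i_s$ with $s\in\clk_i\cap B_k$ have total length $2c\int_{B_k}e^{\alpha u}du+O(h)$. By \eqref{E:overlap}, the expected overlaps of one of them with all the others add up to at most $Ch_i\sqrt\delta$. All the expected overlaps thus add up to $O(\delta^{3/2})$, and Bonferroni's inequalities give $\theta_n(\{i\},\cdot)=1+O(\sqrt\delta)$.

For $N=2$, let $i$ be the clock with the longer period. For a fixed pulse of $\clk_i$ in $B_k$, the expected overlaps with the pulses of the other clock in $B_k$, excluding its near partner, add up to at most $Ch_i\sqrt\delta$. Merge the two intervals of each near pair in $B_k$ into one set, and apply Bonferroni's inequalities to the resulting family. Near pairs which cross an end of $B_k$ contribute $O(h)$, and $e^{\alpha s}$ varies by $O(\delta)$ over the block. We obtain
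\[
\int_{B_k}\theta_n(\{1,2\},u)\,du=2\delta-\big(\Sigma_n(k\delta)-\Sigma_n((k-1)\delta)\big)+O(\delta^{3/2}).
\]
Now sum over the blocks, noting that an incomplete block contributes $O(\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:res}]
Suppose first that the clocks are resonant. For pulses $s=\phi_1'+jh_1$ and $s'=\phi_2'+lh_2$ in $(0,\Tfin+1]$, Definition \ref{D:res} gives, uniformly,
\[
s'-s=(lq-jp)\,b+b^2\big(\kappa+\gamma s'+o(1)\big).
\]
Near pairs with $lq\ne jp$ have $|s-s'|\ge b/2$ for large $n$. There are $O(1/b)$ of them, so by \eqref{E:overlap} they contribute $O(\sqrt b)$ to $\Sigma_n$. The pairs with $lq=jp$ are near, and their times $s$ have spacing $pqb$. For such a pair, measure lengths in units of $cbe^{\alpha s}$. The two intervals then have half-lengths $p$ and $q+o(1)$, and the difference of their centres is a centred normal variable of variance $(\eps/c)^2|\kappa+\gamma s|+o(1)$. By \eqref{E:rho}, the pair contributes
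\[
pqb\,\big(\rho_{p,q}(\kappa+\gamma s)+o(1)\big).
\]
The first claim follows by convergence of Riemann sums.

For the second claim, suppose that $\Sigma_n(\Tfin)$ is bounded away from zero along a subsequence. We extract a resonant subsequence; constants may now depend on the lower bound. Resonance is preserved by exchanging the clocks, and the exchange alters $\Sigma_n(\Tfin)$ by $o(1)$. We may therefore assume that $h_2\le h_1$.

By \eqref{E:overlap}, near pairs with $|s-s'|>Kh_1^2$ contribute at most $C/\sqrt K$ to $\Sigma_n(\Tfin)$. Fix $K$ large, and call the other near pairs with $s\le\Tfin$ \emph{tight}. Each tight pair contributes at most $Ch_2$, so there are at least $\eta/h_2$ of them for some $\eta>0$. There are also at most $\Tfin/h_1+1$ of them. It follows that $h_1/h_2$ is bounded, and that two distinct tight pairs lie within distance $Ch_1$ of each other. Subtracting them gives $jh_1-lh_2=O(h_1^2)$ for some bounded positive integers $j,l$. Along a subsequence, we thus have fixed coprime $p,q$ with
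\[
h_1=pb,\qquad h_2=qb(1+\omega),\qquad\omega=O(b).
\]

For $s=\phi_1+jh_1$ and $s'=\phi_2+lh_2$, we have $(s'-s)/b=lq-jp+(\phi_2-\phi_1)/b+lq\omega$. So every tight pair satisfies
\begin{equation}\label{E:progression}
\dist\Big(\frac{\phi_2-\phi_1}b+lq\omega,\ \BZ\Big)\le Cb,\qquad0\le l\le C/b,
\end{equation}
and distinct tight pairs have distinct $l$. Since $\omega=O(b)$, the arithmetic progression in \eqref{E:progression} stays in a bounded interval. If $\omega\ne0$, at most $C(1+b/|\omega|)$ values of $l$ can therefore satisfy \eqref{E:progression}. There are at least $\eta/h_2$ such values, which forces $\omega=O(b^2)$.

The whole progression now has length $O(b)$, so \eqref{E:progression} gives $\phi_2-\phi_1=\nu b+O(b^2)$ for a bounded integer $\nu$. Choose bounded integers $j,l$ with $jp-lq=\nu$, and put $\phi_1'=\phi_1+jh_1$ and $\phi_2'=\phi_2+lh_2$. Then $\phi_i'=O(b)$, $\phi_2'-\phi_1'=O(b^2)$ and $h_2/q-b=b\omega=O(b^3)$. Along a further subsequence, both ratios in Definition \ref{D:res} converge, as required.
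\end{proof}

\end{document}
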